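\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Pursuing gamblers on connected graphs\\ along one closed walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On each turn a gambler jumps to a random vertex of a connected $n$-vertex graph, while $k<n$ cops search for the gambler by moving along edges. The cops select their starting vertices before they learn anything about the gambler. Geneson proved that the expected capture time under optimal play is $\Theta(n/k)$ against each of three adversaries:
\begin{itemize}
\item the known gambler, who uses one distribution and reveals it
\item the unknown gambler, who uses one distribution and hides it
\item the known changing gambler, who reveals at the outset a separate distribution for each turn
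\end{itemize}
We give a short proof of this theorem in which the cops are spaced evenly along a single closed walk, so that the graph never has to be divided among them. The proof also lowers the original upper bounds, to $3.17n/k+1.59$ for the first two adversaries and $4.75n/k+2.38$ for the third.
\end{abstract}

\section{Introduction}

The study of cops and robbers on graphs goes back to \cite{NW,Q}. Komarov and Winkler \cite{KW} replaced the robber with a \emph{gambler}, who cannot be seen and who picks a vertex on every turn from a probability distribution $p$, independently of all other turns. At the same time, each cop crosses an edge or stays in place. The \emph{capture time} is the first turn that ends with a cop on the gambler's vertex. The gambler is \emph{known} if the cops are told $p$ and \emph{unknown} otherwise. A \emph{known changing} gambler uses a distribution $p^{(t)}$ on turn $t$, and the cops are told the whole sequence when play begins.

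Throughout, the graph $G$ is connected with $n$ vertices, and there are $k$ cops with $1\le k<n$. The cops, who may share vertices, choose their initial positions first, and the gambler then chooses the distribution or distributions.

For one cop, the known gambler has expected capture time $n$ under optimal play \cite{KW}. The unknown gambler can be caught in expected time about $1.97n$ \cite{KW}, later reduced to about $1.95n$ \cite{G2}. For $k$ cops, Geneson \cite{G1} proved that all three gamblers have expected capture time $\Theta(n/k)$, with upper bounds of $3.94n/k+1.16$ for the unknown gambler and $6.33n/k+3.17$ for the known changing gambler. That proof uses an inductive tree-splitting lemma to give each cop a connected sector. It then needs a randomized search with pauses at the leaves for one gambler, and a rule for vertices shared between sectors for the other. The splitting lemma also underlies the later bounds for general graphs in \cite{GQST,G3}, including the bound $3n/(k+1)+1$ for the known gambler in \cite{GQST}.

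The proof here has no sectors, and its strategies are deterministic. The closest earlier argument is that of Geneson, Quines, Slettnes, and Tsai \cite[Lemma 23 and Corollary 24]{GQST}, who send evenly spaced cops around a Hamiltonian cycle when there is one. We observe that a closed walk with repeated vertices works in the same way, and that it handles the changing gambler too. The ingredients are not new. Even spacing on a closed walk is the cyclic strategy of multi-agent patrolling \cite{C}, and tours of a spanning tree are used for a single pursuer in \cite{A,B,KW}. The estimate by rounds comes from \cite{KW}, and the alternation of walking and waiting against a changing gambler comes from \cite{G1}. No result from these papers is assumed.

In Section \ref{2} we position the cops and prove the one probability estimate that the upper bounds need. Section \ref{3} contains the lower bound $n/k$. In Section \ref{4} we prove the upper bound $3.17n/k+1.59$ for the unknown and known gamblers, and in Section \ref{5} we prove the upper bound $4.75n/k+2.38$ for the known changing gambler. Our cops never move on turn $1$, so the bounds also hold if the initial placement is counted as the first turn.

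\section{Choosing formations for the cops}\label{2}

Let $m=\lceil 2n/k\rceil$, so that $m<2n/k+1$. A \emph{formation} assigns a vertex to each cop. For a distribution $p$ and a set $S$ of vertices, $p(S)$ denotes the total probability of $S$.

\begin{lem}\label{form}
There are formations $F_j$, $j\in\mathbb{Z}$, such that the cops can move from $F_j$ to $F_{j+1}$ or $F_{j-1}$ in one turn, the set $S_j$ of vertices occupied in $F_j$ depends only on $j$ modulo $m$, and every distribution $p$ satisfies
\begin{equation}\label{cover}
p(S_0)+p(S_1)+\cdots+p(S_{m-1})\ge 1.
\end{equation}
\end{lem}

\begin{proof}
A depth first search of a spanning tree crosses each tree edge twice, so it is a closed walk of $2(n-1)\le km$ steps through all vertices of $G$. Pad it to exactly $km$ steps by standing still, and extend it to a sequence $(w_s)_{s\in\mathbb{Z}}$ of period $km$. Consecutive terms are equal or adjacent.

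In $F_j$, put cop $i$ on $w_{j+im}$ for $i=1,\ldots,k$. Changing $j$ by $1$ is then a legal move for every cop. By periodicity $S_j=\{w_s : s\equiv j \pmod m\}$. Hence $S_0,\ldots,S_{m-1}$ cover the vertices of $G$, which gives \eqref{cover}.
\end{proof}

The sets $S_j$ may overlap, and several cops may stand on one vertex. Neither affects the proofs, which use only \eqref{cover} and the following estimate.

\begin{lem}\label{rounds}
Fix the gambler's distributions and the cops' routes, and let $q_t$ be the probability that the gambler's distribution on turn $t$ gives to the set occupied by the cops on that turn. Group the turns into rounds of length $L$. If the sum of $q_t$ over each round is at least $1$, then the expected capture time is less than $1.582L$.
\end{lem}

\begin{proof}
The turns are independent and $1-q\le e^{-q}$, so the gambler survives $r$ rounds with probability $\prod_{t=1}^{rL}(1-q_t)\le e^{-r}$. The expected number of rounds that are begun is therefore at most $\sum_{r\ge0}e^{-r}=e/(e-1)<1.582$.
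\end{proof}

\section{Known gambler}\label{3}

The uniform distribution gives the lower bound in all three games, as in \cite{G1}, since it can be revealed, hidden, or repeated on every turn.

\begin{lem}\label{lower}
Against the uniform distribution, every strategy for $k<n$ cops has expected capture time at least $n/k$.
\end{lem}

\begin{proof}
The cops occupy at most $k$ vertices, so whatever has happened before, a turn ends in capture with probability at most $k/n$. The expected capture time is thus at least $\sum_{t\ge0}(1-k/n)^t=n/k$.
\end{proof}

The cops are free to ignore what they are told. The upper bound for the known gambler is therefore a special case of the next result.

\section{Unknown gambler}\label{4}

Against a fixed distribution, the cops simply keep walking forward.

\begin{thm}\label{unknown}
On a connected $n$-vertex graph, $k<n$ cops who start in $F_0$ can catch the unknown gambler in expected time less than $3.17n/k+1.59$.
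\end{thm}

\begin{proof}
On turn $t$ the cops take formation $F_{t-1}$. In each round of $m$ turns they occupy $S_0,\ldots,S_{m-1}$, so by \eqref{cover} we can apply Lemma \ref{rounds} with $L=m$. The expected capture time is less than $1.582(2n/k+1)<3.17n/k+1.59$.
\end{proof}

Since $n/k>1$, this bound is always smaller than $3.94n/k+1.16$.

\begin{rem}
The main theorem does not need it, but the coin toss used for cycles in \cite[Lemma 23]{GQST} lowers the leading constant further. Once $p$ is fixed, let a fair coin decide whether the cops take $F_{t-1}$ on every turn $t$ or $F_{1-t}$ on every turn $t$. For $0\le j<m$, let $X_{r,j}$ be the gambler's draw on the turn of round $r$ assigned to $S_j$. These draws are independent of each other and of the coin. Let $R$ be the first round with $X_{R,j}\in S_j$ for some $j$, and let $J$ be the least such $j$. Capture occurs by turn $J+1$ of round $R$ in one direction and by turn $m-J+1$ in the other. As $\mathbb{E}R\le e/(e-1)$, the expected capture time is at most $m/(e-1)+m/2+1<2.17n/k+2.09$.
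\end{rem}

\section{Changing gamblers}\label{5}

A changing gambler could dodge cops who keep walking forward. Instead, the cops look ahead for a good formation and wait there.

\begin{thm}\label{changing}
On a connected $n$-vertex graph, $k<n$ cops who start in $F_0$ can catch the known changing gambler in expected time less than $4.75n/k+2.38$.
\end{thm}

\begin{proof}
Use rounds of length $L=\lfloor m/2\rfloor+m$, and let $I$ be the set of the last $m$ turns of a given round. Adding \eqref{cover} over these turns gives
\[
\sum_{j=0}^{m-1}\ \sum_{t\in I}p^{(t)}(S_j)\ge m,
\]
so some $j$ has $\sum_{t\in I}p^{(t)}(S_j)\ge1$. The cops know the distributions and can choose such a $j$ in advance. From any formation $F_i$, at most $\lfloor m/2\rfloor$ steps forward or backward lead to an index congruent to $j$ modulo $m$. The cops rest on the first turn of the round, take these steps, and then wait, so they occupy $S_j$ on every turn in $I$. By Lemma \ref{rounds}, the expected capture time is less than $1.582\cdot\frac32(2n/k+1)<4.75n/k+2.38$.
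\end{proof}

The formation $F_0$ depends only on $G$ and $k$, and $n/k>1$. Thus Lemma \ref{lower} and Theorems \ref{unknown} and \ref{changing} prove the main theorem of \cite{G1}.

\begin{thm}
Let $k<n$ cops play on a connected $n$-vertex graph, choosing their initial positions before they learn anything about the gambler's distributions. Under optimal play, the known, unknown, and known changing gamblers each have expected capture time $\Theta(n/k)$, with absolute implied constants.
\end{thm}

Our bounds leave the following questions, which go back to \cite{G1}, unanswered.

\begin{enumerate}
\item For each of the three gamblers, what is the least $c$ such that expected capture time $cn/k+O(1)$ can be guaranteed on all connected graphs for all $k<n$? The results above give $1\le c\le2.17$ for the known and unknown gamblers, and $1\le c\le4.75$ for the known changing gambler.
\item How quickly can $k$ cops catch a changing gambler whose distributions are hidden?
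\end{enumerate}

\end{document}
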